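# Can asymptotically equivalent regression bandwidth selectors be ranked?

Claude

*Autonomous unpublished manuscript*

Short title: Ranking bandwidth selectors

Key words and phrases: kernel regression, bandwidth selection, generalized cross-validation, deficiency, overpenalization.

## ABSTRACT

The classical bandwidth selectors of kernel regression share one limit distribution, yet simulations keep placing them in much the same order. We derive such an order from the expected average square error. The setting is an equally spaced design without boundary effects, a twice continuously differentiable curve with nonzero curvature, i.i.d. errors with all moments, and a sufficiently smooth, compactly supported, nonnegative kernel.

At a fixed noise level and for all large samples, Rice's T, GCV, FPE, AIC and Shibata's selector are strictly ranked in that order. The relative gap between T and GCV is asymptotically a constant over $n$, and the constant does not depend on the curve or the error distribution. The expansion also covers shrinking noise. For the biweight and triweight kernels, GCV then overtakes T when the degrees of freedom pass an explicit multiple of $n^{1/2}$. For fixed noise and $C^2$ kernels we also place unbiased risk estimation and a second form of cross-validation. Finally, at fixed noise, an explicit logarithmic penalty improves on all of these selectors.

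## 1. Introduction

A kernel smoother estimates a curve $m$ from observations

$$Y_i=m(x_i)+\sigma e_i,\qquad i=1,\dots,n,$$

by local averaging over a window of width $h$. The usual automatic choices of $h$ minimize the residual sum of squares times a correction factor. Different factors give Rice's T, generalized cross-validation (GCV), FPE, AIC and Shibata's selector (S).

Härdle, Hall and Marron (1988), henceforth HHM, proved that the error of the selected bandwidth is asymptotically normal and that its excess loss is asymptotically chi-squared. Neither limit depends on the factor. Their simulations, like those of Rice (1984), nevertheless show a stable order, with T first and S last. HHM attributed the size of Rice's differences to his small error variance, but the order survived when they increased the variance.

Is this order an accident of one curve and one sample size, or a property of the selectors? We show that it is a property of the selectors. At a fixed noise level, their risks are eventually ordered by the Taylor coefficients of their factors, read lexicographically. This even separates FPE from AIC, whose factors first differ in the cubic term. It puts FPE ahead, as HHM's tables do and Rice's did not.

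Earlier theory stops before these differences appear. Hall and Johnstone (1992) study efficient bandwidth selection at the order of the limit distribution. Chiu (1990) improves the normal approximation for Mallows' criterion. Efron (2001) and Kou (2004) compare spline criteria that differ at first order, and Kou bounds the extra risk of $C_p$ by $O(n^{-1})$ on the scale used here. The differences we evaluate have orders $n^{-9/5}$ and $n^{-13/5}$.

That a slightly heavier penalty helps is a familiar observation, and the idea is not ours. Hurvich, Simonoff and Tsai (1998) demonstrate it by simulation for smoothers. Saumard and Navarro (2018) prove oracle inequalities for an overpenalized AIC. Arlot (2019) surveys overpenalization and notes that proving a conjectured gain of this kind needs a much more precise analysis than has been available. We know of no earlier proof of a strict risk ranking of these bandwidth selectors.

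The theorems are stated in Section 2 and discussed in Section 3. Section 4 compares them with the published simulations, and Section 5 concludes. All proofs are deferred to the appendix.

## 2. Risks of data-driven bandwidths

Let $x_i=i/n$, and read indices modulo $n$. We use the kernel estimator with weights summing to one,

$$\hat m_h(x_i)=\sum_j s_j(h)Y_{i-j},\qquad s_j(h)=\frac{K(j/nh)}{\sum_l K(l/nh)}.$$

The loss, its mean and the residual sum of squares are

$$d_A(h)=n^{-1}\sum_i[\hat m_h(x_i)-m(x_i)]^2w(x_i),\qquad d_M(h)=E\,d_A(h),$$

$$p(h)=n^{-1}\sum_i[Y_i-\hat m_h(x_i)]^2w(x_i).$$

The following assumptions hold throughout.

(a) The $e_i$ are i.i.d. from a fixed distribution with mean 0, variance 1 and all moments finite.

(b) The functions $m$ and $w$ have period 1, and $m''$ is continuous. The weight $w$ is nonnegative and Lipschitz, $\int_0^1w=1$, and $\int_0^1(m'')^2w>0$.

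(c) $K$ is a symmetric probability density supported in $[-1,1]$, with $K(0)>0$. Its derivative is continuous on the line, and $K''$ is piecewise Lipschitz with finitely many pieces.

(d) Bandwidths range over $H_n=[n^{-1+\delta},n^{-\delta}]$, for some $\delta\in(0,1/10)$. The noise level $\sigma$ may depend on $n$, provided that

$$h_0^*=\left(\frac{\sigma^2\int K^2}{n(\int x^2K)^2\int(m'')^2w}\right)^{1/5}$$

eventually lies in $[n^{-1+2\delta},n^{-2\delta}]$. Every fixed $\sigma>0$ qualifies.

Write $u=s_0(h)\sim K(0)/nh$. A *factor* is a function that is analytic at 0 and has the form

$$\Xi(u)=1+2u+au^2+\cdots.$$

It defines the criterion $G(h)=p(h)\Xi(u)$. The classical factors are these.

| | T | GCV | FPE | AIC | S |
|---|---|---|---|---|---|
| $\Xi(u)$ | $(1-2u)^{-1}$ | $(1-u)^{-2}$ | $(1+u)/(1-u)$ | $e^{2u}$ | $1+2u$ |
| $a$ | 4 | 3 | 2 | 2 | 0 |
| coefficient of $u^3$ | 8 | 4 | 2 | 4/3 | 0 |

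The *risk* of a criterion is $\mathcal R(G)=E\,d_A(\hat h)$, where $\hat h$ is any measurable minimizer of $G$ over $H_n$.

Let $h_0$ minimize $d_M$ over $H_n$, and put $u_0=u(h_0)$ and $\tau=nu_0^2$. Since $nu_0$ is the trace of the optimal smoother, $\tau$ is its squared degrees of freedom divided by $n$. For fixed $\sigma$ we have $\tau\asymp n^{-3/5}$.

With $K_1(x)=-(xK(x))'$, define

$$J=\int K_1^2-\int K_1\,(K*K_1)=\tfrac12\iint K(y)[K_1(x)-K_1(x-y)]^2\,dx\,dy>0,$$

$$\omega=\int_0^1 w^2,\qquad \nu=\frac{8\omega J}{5\int K^2},\qquad \rho=\frac{\int K^2}{K(0)},\qquad a_\infty=4-\frac{5\rho}4 .$$

**Theorem 1:** Let $G_1$ and $G_2$ have factors satisfying $\Xi_2(u)-\Xi_1(u)=cu^j+O(u^{j+1})$, where $c\ne0$ and $j\ge2$. Let $\bar a$ be the average of their coefficients $a$. Under (a)–(d),

$$\frac{\mathcal R(G_1)}{\mathcal R(G_2)}-1=\frac{4jc\,u_0^{\,j-2}}{25\rho^2n}\Big\{(j+4)\nu-2\tau(\bar a-a_\infty)+o(1+\tau)\Big\}.\tag{2.1}$$

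In particular, the following hold for all large $n$.

(i) If $\tau\to0$, as it does for fixed $\sigma$, then

$$\mathcal R(\mathrm T)<\mathcal R(\mathrm{GCV})<\mathcal R(\mathrm{FPE})<\mathcal R(\mathrm{AIC})<\mathcal R(\mathrm S).$$

(ii) If $K$ is maximal at 0, the last three inequalities hold at every noise level allowed by (d).

(iii) Suppose $\rho>2/5$, and put $\tau^*=12\nu/(5\rho-2)$. Then T beats GCV if $\limsup\tau<\tau^*$, and GCV beats T if $\liminf\tau>\tau^*$.

HHM consider two more selectors. One is Rice's unbiased risk criterion,

$$\tilde R(h)=p(h)+u\,n^{-1}\sum_i(Y_i-Y_{i-1})^2w(x_i).$$

The other is cross-validation, and at the present precision it matters how an observation is left out. If the remaining weights are renormalized, cross-validation is exactly GCV. The spacing rule of Priestley and Chao (1972) instead doubles the weight of the next observation, which gives

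$$\mathrm{CV}^+(h)=n^{-1}\sum_i[Y_i-\hat m_h(x_i)+s_0Y_i-s_1Y_{i+1}]^2w(x_i).$$

Neither $\tilde R$ nor $\mathrm{CV}^+$ has a nonrandom factor, but each has an effective coefficient. With $\rho_3=(K*K*K)(0)/K(0)$, define

$$a(\tilde R)=4-\frac{25\rho}{24}-\frac{\omega(15-12\rho+4\rho_3)}{18\nu},\qquad a(\mathrm{CV}^+)=a(\tilde R)+2.\tag{2.2}$$

For a criterion given by a factor, let $a(G)$ be its coefficient $a$.

**Theorem 2:** Assume (a)–(d), with $\sigma$ fixed and $K''$ continuous. Let each of $G_1,G_2$ be $\tilde R$, $\mathrm{CV}^+$ or a criterion given by a factor. Then

$$\frac{\mathcal R(G_1)}{\mathcal R(G_2)}-1=\frac{4d_0}{5n}\,[a(G_2)-a(G_1)]+o(n^{-1}),\qquad d_0=\frac{12\nu}{5\rho^2}.\tag{2.3}$$

At fixed $\sigma$ there is no best factor, since $a$ can always be increased. This suggests a penalty of larger order. Let $g$ be a bounded function with two bounded derivatives, and let $\bar h_n$ be positive constants. Put

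$$G^g(h)=G(h)\exp\Big\{-n^{-1}\int_0^{\log(h/\bar h_n)}g\Big\}.$$

**Theorem 3:** Let $G$ be given by a factor, and put $\zeta=\log(h_0/\bar h_n)$. Under (a)–(d),

$$\frac{\mathcal R(G)}{\mathcal R(G^g)}-1=\frac{4h_0^2}{25(\int K^2)^2}\Big\{I_g(\zeta)-2\tau(a-a_\infty)g(\zeta)+o(1+\tau)\Big\},\tag{2.4}$$

where $I_g=4\nu g-\frac12g^2-\nu g'$. The choice $g\equiv4\nu$, which amounts to minimizing

$$G(h)\,h^{-4\nu/n},\tag{2.5}$$

gives $I_g\equiv8\nu^2$. Every other $g$ has $I_g<8\nu^2$ somewhere.

## 3. Discussion and Remarks

**Remark 3.1:** The constant $j+4$ has a simple interpretation. Positivity of $\nu$ says that a selected bandwidth below $h_0$ tends also to lie below the minimizer of $d_A$. An extra penalty increases every selected bandwidth, but it increases the small ones most. The penalty is steeper there, which contributes $j$, and the risk curve is flatter there, which contributes 3. The growth of the criterion's noise as $h$ decreases contributes the remaining 1.

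**Remark 3.2:** For fixed $\sigma$ the risk decreases like $n^{-4/5}$. By that law, (2.3) values one unit of $a$ at $d_0$ observations, in the spirit of the deficiency of Hodges and Lehmann (1970). The number $d_0$ does not involve $m$, $\sigma$ or the error distribution. For two factors, (2.3) already follows from Theorem 1, so continuity of $K''$ is not needed.

**Remark 3.3:** Such small differences can be seen in simulations because all selectors are applied to the same samples. For two distinct factors and fixed $\sigma$, formula (A.14) shows that the paired difference of losses has a ratio of mean to standard deviation of order $n^{-1/10}$. This holds for every $j$.

**Remark 3.4:** As long as $\tau\to0$, a small $\sigma$ does not enlarge the leading relative gaps between factors with different $a$. The noise level enters when $\sigma$ has order $n^{-3/4}$. As $\tau\to\infty$, the better coefficient is the one closer to $a_\infty$. For the biweight kernel $a_\infty=64/21$, which is very near the value 3 of GCV.

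**Remark 3.5:** For fixed $\sigma$ the relative gain from (2.5) has order $n^{-2/5}$, whereas the gaps in (2.3) have order $n^{-1}$. So (2.5), with any factor, eventually beats every selector covered by Theorems 1 and 2. If $\bar h_n=n^{-1/5}$, the limit of $\zeta$ runs through the whole line as $\sigma$ varies. Thus (2.5) uniquely maximizes the worst-case normalized gain $I_g$.

**Remark 3.6:** Suppose $3<a_\infty<4$. By (2.4), the correction (2.5) improves GCV, FPE, AIC and S at every noise level allowed by (d).

T is different. Take $\bar h_n=n^{-1/2}$, so that $\tau\sim K(0)^2e^{-2\zeta}$, and put

$$\phi(\zeta)=\exp\{-4\zeta-(4-a_\infty)K(0)^2e^{-2\zeta}/\nu\}.$$

The leading expression in the braces of (2.4), multiplied by $\phi$, equals $-\nu(\phi g)'-\frac12\phi g^2$. Its integral is negative unless $g\equiv0$. Hence every such modification of T loses at some noise level. This use of a differential inequality, like the one in Theorem 3, comes from the theory of second order admissibility; see Ghosh and Sinha (1981).

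**Remark 3.7:** Periodicity of $m$ is unnecessary if $w$ vanishes near 0 and 1. For large $n$, observations close to the endpoints then enter neither the loss nor the criteria, so $m$ may be altered there.

## 4. Comparison with the published simulations

We take $w\equiv1$ and consider the biweight kernel $\frac{15}{16}(1-x^2)_+^2$ and the triweight kernel $\frac{35}{32}(1-x^2)_+^3$. Polynomial integration gives the following values.

| | $\int K^2$ | $\int K_1^2$ | $\int K_1(K*K_1)$ | $(K*K*K)(0)$ | $\nu$ | $\tau^*$ | $a(\tilde R)$ |
|---|---|---|---|---|---|---|---|
| biweight | 5/7 | 5/7 | 0.2184 | 0.5917 | 1.111 | 7.37 | (2.79) |
| triweight | 350/429 | 105/143 | 0.2440 | 0.6746 | 0.961 | 6.67 | 2.73 |

At fixed $\sigma$, the cost of each selector relative to T, in observations, is $d_0(4-a)$.

| | $\mathrm{CV}^+$ | T | GCV | $\tilde R$ | FPE | AIC | S |
|---|---|---|---|---|---|---|---|
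| biweight | (−3.6) | 0 | 4.6 | (5.6) | 9.2 | 9.2 | 18.4 |
| triweight | −3.0 | 0 | 4.1 | 5.3 | 8.3 | 8.3 | 16.6 |

The biweight is covered by Theorems 1 and 3 but not by Theorem 2, because its second derivative jumps. The entries in parentheses are limits for smooth kernels approaching it. Theorem 1 breaks the tie between FPE and AIC in favor of FPE.

HHM used the biweight with $n=75$. Their two noise levels give $\tau\approx0.92$ and $\tau\approx0.19$, both well below $\tau^*$. Both of their tables list the five factors in the order of Theorem 1(i). They find $\tilde R$ and GCV close together, and the two change places between the tables. The gap computed here is about one observation.

One feature is not reproduced. Their cross-validation falls just behind T, whereas $\mathrm{CV}^+$ is asymptotically ahead of T and renormalized cross-validation ties with GCV. We have run no new simulations, and the theorems give no error bound at $n=75$.

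## 5. Conclusions

Under the stated assumptions, the preference for T among the five classical factors is justified at every fixed noise level in large samples. Its advantage is worth a bounded number of observations. For the two kernels of Section 4, with $w\equiv1$, GCV becomes preferable once the optimal smoother has more than about $2.6\sqrt n$ to $2.7\sqrt n$ degrees of freedom. At fixed noise, multiplying any of the five criteria by $h^{-4\nu/n}$ eventually gains more than choosing among them.

## Appendix

Rescale the numbers $w_i=w(x_i)$ by a factor $1+O(n^{-1})$ so that $\sum w_i=n$. This changes neither the selectors nor the risk ratios. Write $\langle f,g\rangle=\sum w_if_ig_i$ and $\|f\|^2=\langle f,f\rangle$, and let $|f|$ be the Euclidean norm. Put

$$t=\log(h/h_0),\quad k=1/h_0,\quad N=nh_0,\quad \theta=1+k/N,\quad r=k^{-1/2}+N^{-1}.$$

Lemma 1 below gives $r=O(n^{-\delta})$ and $\theta\asymp1+\tau$. We use freely that

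$$n^{-1/2}\le\theta/k\le r,\qquad r^2\le2\theta/k,\qquad k^{1/2}r\le\theta.$$

Primes on functions of $t$ denote derivatives in $t$, with second derivatives taken from the right. The letter $C$ is a generic constant, and $\epsilon_n$ is a generic nonrandom null sequence.

Let $\mu_i=m(x_i)/\sigma$ and $y=\mu+e$. Let $\mathbf S(t)$ be the smoothing matrix, and put $b=(\mathbf S-\mathbf I)\mu$ and $q=\|e\|^2$. Let $L,M,P$ be $n\sigma^{-2}$ times $d_A,d_M,p$, and rescale all criteria in the same way. Define the centered processes

$$X(t)=-2\langle e,b\rangle-2\langle e,(\mathbf S-u\mathbf I)e\rangle,$$

$$Z(t)=2\langle b,(\mathbf S-\mathbf I)e\rangle+\|\mathbf Se\|^2-E\|\mathbf Se\|^2-2\langle e,(\mathbf S-u\mathbf I)e\rangle.$$

Expanding the squares gives

$$L=M+Z-X,\qquad P=(1-2u)q+M+Z.\tag{A.1}$$

A subscript 0 on $X$, $Z$ or their derivatives means evaluation at $t=0$. Set $A=M''(0)$ and $z=-Z_0'/A$.

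Following Erdős, Knowles and Yau (2013), write $\xi\prec\alpha$, or $\xi=O_\prec(\alpha)$, if $\Pr(|\xi|>n^\epsilon\alpha)=O(n^{-C})$ for all $\epsilon,C>0$. Uniformity in $t$ refers to the supremum of $|\xi|/\alpha$. Pathwise statements are made outside events whose probability is smaller than every power of $1/n$. All variables that we integrate have moments bounded by powers of $n$; for instance $\sup L\le C(|\mu|^2+|e|^2)$. So $\prec$ bounds pass to first and second moments, at the cost of a factor $n^\epsilon$.

Call a criterion $G$ *regular* if it has two properties.

(R1) Uniformly over $H_n$, $G-q-M\prec n^{-\delta}M$.

(R2) On $|t|\le1$, $G'$ is a positive function times $F=M'+Z'+D$, where $D$ is absolutely continuous and $D,D'\prec\theta$ uniformly.

**Lemma 1:** We have $h_0\sim h_0^*$, $M'(0)=0$ and $A\sim5k\int K^2$. Uniformly over $H_n$,

$$M(t)\sim k\Big(\int K^2\Big)(e^{-t}+e^{4t}/4).$$

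For $|t|\le1$,

$$|M''(t)-A-3At|\le Ck(\epsilon_n|t|+t^2+N^{-1}).\tag{A.2}$$

**Lemma 2:** We have $q-n\prec n^{1/2}$, and $Z\prec M^{1/2}$ uniformly over $H_n$. For $U\in\{X,Z\}$ and $l\le2$, uniformly on $|t|\le1$,

$$U^{(l)}(t)\prec k^{1/2},\qquad U^{(l)}(t)-U^{(l)}_0\prec k^{1/2}(|t|+N^{-1})^{1/2}.$$

Moreover, with errors $o(k)$,

$$EX_0'Z_0'=\nu A,\qquad E(X_0''Z_0'+X_0'Z_0'')=-\nu A,\qquad EX_0'Z_0=-4\omega kK(0)(\rho-\rho_3/3).\tag{A.3}$$

**Lemma 3:** Let $G_1,G_2$ be regular, with minimizers $t_1,t_2$, and put $\Gamma=D_2-D_1$. Then $t_i=z+O_\prec(\theta/k)$ and $EL(t_i)\sim M(0)$.

Suppose further that

$$\Gamma(t_2)=\alpha+\beta z+\alpha^*Z_0/k+O_\prec(\eta\theta/k),\qquad \tfrac12[D_1(0)+D_2(0)]=\bar D+O_\prec(\theta r).$$

Here $\eta,\alpha,\beta,\alpha^*,\bar D$ are nonrandom, $n^{-C}\le\eta\le n^C$, $\alpha,\beta,\alpha^*=O(\eta)$ and $\bar D=O(\theta)$. Then

$$A\,E[L(t_2)-L(t_1)]=\alpha(4\nu+\bar D)-\beta\nu+\alpha^*k^{-1}EX_0'Z_0+o(\eta\theta).\tag{A.4}$$

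**Lemma 4:** (i) Let $\psi(0)=0$, and let the first two derivatives of $\psi$ be bounded uniformly in $n$. Put $\Lambda=\log\Xi(u)+\psi/n$. Then $Pe^\Lambda$ is regular, with $D=P\Lambda'-2qu'$. Uniformly on $|t|\le1$,

$$D=2u'[M+(a-4)nu+Z]+\psi'+O_\prec\big((\tau+|\psi'|)(n^{-1/2}+N^{-1})\big).\tag{A.5}$$

(ii) Assume the conditions of Theorem 2, and let $V=\sum w_ie_ie_{i-1}$. The auxiliary criteria

$$G_*=P+2uq,\qquad G_\circ=G_*-2uV$$

are regular, with $D_*=0$ and $D_\circ=-2u'V$. The criteria $\tilde R$ and $\mathrm{CV}^+$ are regular, with

$$D=D_\circ+2\gamma nuu'+O_\prec(N^{-1}),$$

where $\gamma=0$ and $\gamma=2$ respectively.

**Lemma 5:** Under the conditions of Theorem 2, the minimizers $t_*$ and $t_\circ$ of $G_*$ and $G_\circ$ satisfy

$$A\,E[L(t_\circ)-L(t_*)]=10\omega\tau+o(\tau).$$

**Proof of Theorems 1 and 3:** By (A.9) below, $u^{(l)}(t)=(-1)^lu_0e^{-t}[1+O(N^{-1})]$ for $|t|\le1$ and $l\le2$. By Lemma 1,

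$$M(0)\sim\tfrac54\rho nu_0,\qquad A\,M(0)\sim\tfrac{25}4\rho^2n\tau\sim\tfrac{25}4k^2\Big(\int K^2\Big)^2.\tag{A.6}$$

Take two criteria as in Lemma 4(i). By (A.5), the second hypothesis of Lemma 3 holds with

$$\bar D=-2\tau(\bar a-a_\infty)+\tfrac12[\psi_1'(0)+\psi_2'(0)]+o(\tau).$$

Put $\Delta=n(\Lambda_2-\Lambda_1)$. Then $\Gamma=(P/n)\Delta'$ exactly, and $P/n=1+O_\prec(\theta/k)$ on $|t|\le1$. So the first hypothesis holds, with $\alpha^*=0$, whenever $\alpha,\beta=O(\eta)$ and

$$\Delta'(t)=\alpha+\beta t+O(\eta(t^2+N^{-1})).$$

In Theorem 1 we have $\psi_1=\psi_2=0$ and $\Delta'(t)=-jcnu_0^je^{-jt}[1+O(N^{-1})]$. Take $\eta=nu_0^j$, $\alpha=-jc\eta$ and $\beta=-j\alpha$. Then (A.4) gives

$$A\,E[L(t_1)-L(t_2)]=jcnu_0^j\{(j+4)\nu-2\tau(\bar a-a_\infty)+o(\theta)\}.$$

Dividing by $A\,EL(t_2)$ and using (A.6) proves (2.1). Statements (i) and (iii) follow from the table of factors. For (ii), a kernel that is maximal at 0 has $\rho\le1$. Hence $a_\infty\ge11/4$, while $\bar a\le5/2$ in the three comparisons concerned.

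In Theorem 3, after removing a constant factor from $G^g$, we have $\psi_1=0$ and $\Delta'(t)=\psi_2'(t)=-g(\zeta+t)$. Taking $\eta=1$, $\alpha=-g(\zeta)$ and $\beta=-g'(\zeta)$ gives (2.4).

For $f=g-4\nu$ we have $I_g=8\nu^2-\frac12f^2-\nu f'$. If $I_g\ge8\nu^2$ everywhere, then $f'\le-f^2/2\nu$. A negative value of $f$ would force $f\to-\infty$ to its right, and a positive value would force $f\to\infty$ to its left. Since $f$ is bounded, $f\equiv0$. ∎

**Proof of Theorem 2:** Now $k\asymp n^{1/5}$, $\theta\asymp1$, $r\asymp k^{-1/2}$ and $N^{-1}\asymp\tau/k$. Every $D$ involved is $O_\prec(r)$. We may therefore use Lemma 3 with $\bar D=0$ and $\eta=\tau$. For a criterion $G$ with minimizer $t_G$, let

$$\mathcal E(G)=A\tau^{-1}E[L(t_G)-L(t_*)].$$

First compare a criterion given by a factor with $G_*$. By (A.5) and $M(t)=M(0)+O(kt^2)$, Lemma 3 applies with

$$\alpha=-2\tau[\tfrac54\rho+a-4+o(1)],\qquad \beta=2\tau[\tfrac54\rho+2(a-4)+o(1)],\qquad \alpha^*=-2u_0k.$$

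Using (A.3), we obtain

$$\mathcal E(G)\to-12\nu(a-4)-\tfrac{25}2\nu\rho+8\omega(\rho-\rho_3/3).\tag{A.7}$$

Next compare $\tilde R$ or $\mathrm{CV}^+$ with $G_\circ$. Lemma 4(ii) gives $\alpha=-2\gamma\tau$, $\beta=4\gamma\tau$ and $\alpha^*=0$. Adding Lemma 5 to (A.4) gives

$$\mathcal E(G)\to10\omega-12\nu\gamma.\tag{A.8}$$

The values in (2.2) are exactly those at which (A.7) equals (A.8). In all cases, therefore,

$$\mathcal E(G_1)-\mathcal E(G_2)\to12\nu[a(G_2)-a(G_1)],$$

and (2.3) follows from (A.6). ∎

**Proof of Lemma 1:** Let $\mathcal Df=-(xf)'$ and $K_l=\mathcal D^lK$. For $l\le2$, the $l$-th derivative in $t$ of $(nh)^{-1}K(j/nh)$ is $(nh)^{-1}K_l(j/nh)$. We have

$$\int K_1=\int K_2=0,\qquad \int x^2K_l=2^l\int x^2K,\qquad K_l(0)=(-1)^lK(0).$$

Riemann sums of piecewise Lipschitz functions have error $O(1/nh)$. Applying this to the denominator of $s_j$ gives, uniformly over $H_n$,

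$$s_j^{(l)}=(nh)^{-1}[K_l(j/nh)+O(1/nh)],\qquad s_j^{(l)}=0\ \text{ for }|j|>nh.\tag{A.9}$$

Between 0 and $t$, only $O(N|t|+1)$ of the arguments $j/nh$ cross a jump of $K_2$. Hence

$$\sum_j|s_j^{(l)}(t)-s_j^{(l)}(0)|\le C(|t|+N^{-1}),\qquad |t|\le1.\tag{A.10}$$

Now $M=n\sum s_j^2+\|b\|^2$. By (A.9), the $l$-th derivative of the first term is $(-1)^lh^{-1}(\int K^2)[1+O(1/nh)]$.

The weights are symmetric and sum to one, so Taylor's formula gives

$$b_i=(2n^2\sigma)^{-1}\sum_js_j\,j^2[m''(x_i)+\xi_{ij}].$$

The $\xi_{ij}$ do not depend on $t$, and they tend to 0 uniformly for $|j|\le n^{1-\delta}$. Thus

$$b_i^{(l)}=\frac{h^2}{2\sigma}\Big[2^lm''(x_i)\int x^2K+\xi_i^{[l]}(t)+O(1/nh)\Big],\tag{A.11}$$

where $\xi_i^{[l]}(t)=(nh)^{-2}\sum_js_j^{(l)}j^2\xi_{ij}$. This term is at most $\epsilon_n$ in size. By (A.10), its increment from 0 to $t$ is at most $\epsilon_n(|t|+N^{-1})$ for $|t|\le1$.

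Taking $l=0$ shows that, uniformly over $H_n$,

$$M\sim\Big(\int K^2\Big)\Big[\frac1h+\frac{h^4}{4(h_0^*)^5}\Big].$$

So $h_0\sim h_0^*$ is an interior minimizer, and the stated form of $M$ follows. Taking $l\le2$ gives, for $|t|\le1$,

$$M''(t)=k\Big(\int K^2\Big)(e^{-t}+c_ne^{4t})+O\big(k(\epsilon_n|t|+N^{-1})\big),$$

with constants $c_n\to4$. At $t=0$ the function $e^{-t}+4e^{4t}$ has value 5 and slope 15. This gives the order of $A$ and (A.2). ∎

**Proof of Lemma 2:** Each variable in question has the form $e^T\mathbf Be-\operatorname{tr}\mathbf B+\mathbf c^Te$. By Theorem 2 of Whittle (1960), its $L^p$ norm is at most $C_p(\|\mathbf B\|_F+|\mathbf c|)$ for every $p\ge2$, where $\|\cdot\|_F$ is the Frobenius norm.

By (A.9) and (A.11), $\mathbf S^{(l)}$ has bounded operator norm, and $\|\mathbf S^{(l)}\|_F^2+|b^{(l)}|^2\le CM$. Put $x=|t|+N^{-1}$ for $|t|\le1$. By (A.10), the increment of $\mathbf S^{(l)}$ from 0 to $t$ has operator norm $O(x)$ and squared Frobenius norm $O(kx)$. The increment of $b^{(l)}$ has norm $O(k^{1/2}x)$. These facts give the stated bounds at each $t$.

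On each of $O(n)$ intervals, the coefficients are Lipschitz in $t$ with constants bounded by a power of $n$. A union bound over a grid of mesh $n^{-C}$ in each interval gives uniformity.

For (A.3), we first discard two parts of $Z_0^{(l)}$. Its linear part has coefficient vector $2[(\mathbf S-\mathbf I)(w_ib_i)_i]^{(l)}$. The rows of $\mathbf S-\mathbf I$, $\mathbf S'$ and $\mathbf S''$ sum to zero, have bounded absolute sums, and are supported within distance $N=o(n)$ of the diagonal. By (A.11) and the uniform continuity of $wm''$, this vector has norm $o(k^{1/2})$. The diagonal part has variance $O(n/N^2)=o(k)$. Neither part affects (A.3).

What remains is an off-diagonal quadratic form, which is orthogonal to all linear forms. Let $H_l=\mathcal D^l(K*K-2K)$. The off-diagonal entries of $X_0^{(l)}$ and $Z_0^{(l)}$ vanish beyond distance $2N$. Within that distance they equal, respectively,

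$$N^{-1}\Big[-2w_iK_l\Big(\frac{i-j}N\Big)+o(1)\Big]\quad\text{and}\quad N^{-1}\Big[w_iH_l\Big(\frac{i-j}N\Big)+o(1)\Big].$$

Two off-diagonal forms have covariance $\sum_{i\ne j}B_{ij}(\tilde B_{ij}+\tilde B_{ji})$. Therefore

$$EX_0^{(l)}Z_0^{(l')}=-4\omega k\int K_lH_{l'}+o(k).$$

Since $H_1=2K*K_1-2K_1$, we have $\int K_1H_1=-2J$, and $8\omega kJ\sim\nu A$. Integration by parts gives $\int(f\,\mathcal Dg+g\,\mathcal Df)=-\int fg$, which yields the second formula in (A.3). The third follows from $\int K_1K=-\frac12\int K^2$ and $\int K_1(K*K)=-\frac13(K*K*K)(0)$. ∎

**Proof of Lemma 3:** By (R1) and Lemma 1, $|t_i|\le\epsilon_n$. On that interval $F_i'\ge A/2$, by (A.2), Lemma 2 and (R2). Since $F_i(t_i)=0$ and $F_i(0)\prec k^{1/2}+\theta$, we get $t_i\prec r$.

On the convex hull of $0,t_1,t_2$ it follows that $F_i'=A[1+O_\prec(r)]$. Hence $t_i=z+O_\prec(\theta/k)$. The relation $EL(t_i)\sim M(0)$ follows from (A.1) and Lemma 2.

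Let an overline denote the average over the interval between $t_1$ and $t_2$. We have $F_1(t_1)=0$ and $F_1(t_2)=-\Gamma(t_2)$, so

$$t_2-t_1=-\Gamma(t_2)\big/\overline{F_1'},\qquad \overline{F_1}=-\tfrac12\Gamma(t_2)[1+O_\prec(r)].$$

By (A.1), $L'=F_1-D_1-X'$. Therefore

$$L(t_2)-L(t_1)=\frac{\Gamma(t_2)}{\overline{F_1'}}\Big\{\overline{X'}+\overline{D_1}+\tfrac12\Gamma(t_2)[1+O_\prec(r)]\Big\}.\tag{A.12}$$

The factor $\Gamma(t_2)$ multiplies every error term. This is why two criteria can be compared however closely they agree.

On the interval of averaging, $t=z+O_\prec(\theta/k)$ and $D_i(t)=D_i(0)+O_\prec(\theta r)$. Lemma 2 and (A.2) give

$$\begin{aligned}\overline{X'}&=X_0'+zX_0''+O_\prec(\theta r^{1/2}),\\ A\big/\overline{F_1'}&=1-3z-Z_0''/A+O(\epsilon_n|z|)+O_\prec(\theta/k+k^{-1/2}r^{1/2}).\end{aligned}\tag{A.13}$$

Put $Q=zX_0''-3zX_0'-X_0'Z_0''/A$. Substitution in (A.12) yields

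$$L(t_2)-L(t_1)=\frac{\Gamma(t_2)}A\Big\{X_0'+Q+\bar D+O(\epsilon_n|zX_0'|)+O_\prec(\theta r^{1/2})\Big\}.\tag{A.14}$$

Inserting the expansion of $\Gamma(t_2)$, we find

$$A[L(t_2)-L(t_1)]=\alpha(X_0'+Q+\bar D)+\beta zX_0'+\alpha^*Z_0X_0'/k+O(\eta\epsilon_n|zX_0'|)+O_\prec(\eta\theta r^{1/2}).$$

Now $EX_0'=0$ and $E|zX_0'|=O(1)$. By (A.3), $EzX_0'\to-\nu$ and $EQ\to4\nu$. Taking expectations proves (A.4). ∎

**Proof of Lemma 4:** (i) On $H_n$ we have $u\le Cn^{-\delta}$, $nu\le CM$ and $M\ge n^{2\delta}/C$. Also $e^\Lambda=1+2u+O(u^2+n^{-1}\log n)$. So (R1) follows from (A.1) and Lemma 2.

Next, $G'=e^\Lambda(P'+P\Lambda')$, which identifies $D$. Since $\log\Xi(u)=2u+(a-2)u^2+\cdots$,

$$D=2u'(P-q)+Pu'[(2a-4)u+O(u^2)]+P\psi'/n,$$

where the bracket is analytic in $u$. On $|t|\le1$, both $P-q$ and $P'$ are $O_\prec(k)$. This gives (R2). Substituting $P-q=-2uq+M+Z$ and $q=n+O_\prec(n^{1/2})$ gives (A.5).

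(ii) The claims about $G_*$ and $G_\circ$ follow from (A.1) and $V\prec n^{1/2}$. Since $m$ and $w$ are Lipschitz and $\sigma$ is fixed,

$$\sum w_i(y_i-y_{i-1})^2=2q-2V+O_\prec(1).$$

This quantity does not depend on $t$, so the claim about $\tilde R$ follows.

For $\mathrm{CV}^+$ we use that $K''$ is now Lipschitz. For $l\le2$, uniformly over $H_n$,

$$|s_{j+1}^{(l)}-s_j^{(l)}|\le C(nh)^{-2},\qquad |b_{i+1}^{(l)}-b_i^{(l)}|\le C(nh)^{-1}h^2/\sigma.\tag{A.15}$$

The first bound comes from (A.9). For the second, put $\chi_i=\mu_{i+1}-\mu_i$. Then $b_{i+1}-b_i=\sum_js_j(\chi_{i-j}-\chi_i)$, and $|\chi_{i-j}-\chi_i|\le C|j|/(n^2\sigma)$.

Let $f=b+\mathbf Se$, let $y_+=(y_{i+1})_i$, and put $v=u(y-y_+)+(u-s_1)y_+$. The criterion is

$$P+2\langle e-f,v\rangle+\|v\|^2.$$

Whittle's inequality gives

$$\langle e,y-y_+\rangle=q-V+O_\prec(1),\qquad \langle e,y_+\rangle\prec n^{1/2},\qquad \|y-y_+\|^2=2n+O_\prec(n^{1/2}).$$

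Also $|y|\prec n^{1/2}$ and $|f^{(l)}|\prec M^{1/2}$. By (A.15), the vector of first differences of $w_if_i^{(l)}$ has norm $O_\prec(M^{1/2}/nh)$. Summation by parts then gives

$$\langle f^{(l)},y-y_+\rangle\prec(nM)^{1/2}/nh.$$

Finally, $u-s_1$ and its first two derivatives are $O((nh)^{-2})$. So the criterion equals $G_\circ+2nu^2$ plus a remainder which, with its first two derivatives, is

$$O_\prec\big((nh)^{-1}+(nh)^{-2}(nM)^{1/2}+n(nh)^{-3}\big).$$

This is $O_\prec(n^{-\delta}M)$ on $H_n$ and $O_\prec(N^{-1})$ on $|t|\le1$, as required. ∎

**Proof of Lemma 5:** The statistic $V$ perturbs the criterion by more than the effect we seek. We must show that it is nearly uncorrelated with the nonlinear part of the selector. We first isolate that part and then use exchangeability of the errors.

Since $K''$ is Lipschitz, each $s_j''$ is Lipschitz on $|t|\le1$ with constant $C/N$. Hence $M''$ is Lipschitz there with constant $Ck$. The argument of Lemma 2 also gives

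$$Z''(t)-Z''(\tilde t)\prec k^{1/2}(|t-\tilde t|+n^{-1}),$$

uniformly in both arguments.

Apply (A.12) with $D_1=0$ and $\Gamma=-2u'V$. Here $t_\circ-t_*\prec n^{-1/2}$. Replacing averages by values at $t_*$ gives

$$A[L(t_\circ)-L(t_*)]=2u_0V\Phi+2u_0^2V^2+O_\prec(\tau k^{-1/2}),\qquad \Phi=-\frac{u'(t_*)}{u_0}\,\frac{AX'(t_*)}{F_*'(t_*)}.$$

Let $\Psi=\Phi-X_0'$ when this is defined and at most $n$ in size, and let $\Psi=0$ otherwise. As in (A.13), $\Psi\prec1$.

We have $EV^2\sim\omega n$. The coefficient of $e_ie_{i-1}$ in $X_0'$ is $-2(w_i+w_{i-1})s_1'(0)$, so $EVX_0'\sim4\omega nu_0$. These two terms contribute $2\omega\tau+8\omega\tau$. Since $u_0k\asymp\tau$, it remains to prove

$$EV\Psi=o(k).\tag{A.16}$$

Let a permutation $\pi$ move each index by at most $\lambda$, where $1\le\lambda\le N$. A superscript $\pi$ marks a quantity computed from the permuted errors. By (A.15) and the Lipschitz property of $w$, permuting the errors changes the coefficients of $X^{(l)}$ and $Z^{(l)}$ as follows, for $|t|\le1$:

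- At most $CnN$ matrix entries change, each by at most $C\lambda N^{-2}$.
- Each linear coefficient changes by at most $C\lambda N^{-1}(k/n)^{1/2}$.

As in Lemma 2, these processes therefore change by $O_\prec(k^{1/2}\lambda/N)$, uniformly in $t$ and with constants not depending on $\pi$. Since $F_*'\ge A/2$ near 0, we get $t_*^\pi-t_*\prec k^{-1/2}\lambda/N$. The Lipschitz bounds above then give $\Psi^\pi-\Psi\prec k^{1/2}\lambda/N$. Combining this with $\Psi\prec1$, we obtain, now for every $\lambda\ge1$,

$$\|\Psi^\pi-\Psi\|_{L^2}\le Cn^\epsilon\min(1,k^{1/2}\lambda/N)\le Cn^\epsilon k^{1/4}(\lambda/N)^{1/2}.\tag{A.17}$$

For $0\le v\le v^*=\lfloor\log_2n\rfloor$, cut $\{1,\dots,n\}$ into consecutive blocks of length $2^v$, the last block absorbing the remainder. These partitions are nested. Let $\Pi_v$ average a function of the errors over all permutations that preserve each block. Because the errors are exchangeable, the $\Pi_v$ are orthogonal projections in $L^2$ with decreasing ranges, and $\Pi_0$ is the identity.

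The variable $\Pi_vV$ is an off-diagonal quadratic form. Its coefficients are $O(2^{-v})$, and they vanish unless the two indices lie in the same block or in cyclically adjacent blocks. Hence $\|\Pi_vV\|_{L^2}^2\le Cn2^{-v}$.

Decompose $V$ and $\Psi$ along the mutually orthogonal projections $\Pi_v-\Pi_{v+1}$ and $\Pi_{v^*}$. This gives

$$|EV\Psi|\le\sum_{v<v^*}\|\Pi_vV\|_{L^2}\|\Psi-\Pi_{v+1}\Psi\|_{L^2}+\|\Pi_{v^*}V\|_{L^2}\|\Psi\|_{L^2}.$$

By (A.17) and $n/N=k$, each term is $O(n^\epsilon k^{3/4})$. There are $O(\log n)$ terms and $k\asymp n^{1/5}$, so (A.16) follows on taking $\epsilon$ small. ∎
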